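# Gaussian Equivalence for Temporal-Difference Learning: Counterexamples, an Exact Criterion, and Single-Trajectory Learning Curves

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning curves of linear temporal-difference (TD) learning have been computed under a Gaussian equivalence hypothesis: in high dimension, the features along a trajectory may be replaced by Gaussian vectors with the same means and correlations. We determine when this is true. It is false in general. For Fourier features on a ring, at every discount factor, TD can diverge while its Gaussian surrogate converges. For episodic TD with bounded moments, equivalence holds for all bounded rewards and quadratic losses if and only if bilinear forms in the features concentrate. We then prove equivalence for online TD along a single Markov trajectory and give the learning curve explicitly. With stepsize of order $1/d$, its drift differs at leading order from that of the classical ODE.

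## 1 Introduction and related work

TD learning estimates the value of a policy from observed transitions (Sutton, 1988). With linear features in a fixed dimension $d$ and a small stepsize, its iterates follow the equation

$$\dot\theta=b-A\theta \tag{1}$$

(Benveniste et al., 1990; Tsitsiklis and Van Roy, 1997). Finite-time theory gives upper bounds on the error under Markovian sampling (Bhandari et al., 2018; Srikant and Ying, 2019; Lee and Orabona, 2026). Huo et al. (2023) expand the stationary bias in powers of the stepsize. These results do not give the learning curve when $d$ is large and sampling noise is as strong as the drift.

Bordelon et al. (2023) computed that curve for episodic TD by methods of statistical physics. Their calculation rests on a hypothesis, stated in their Section 3.2: high-dimensional features can be replaced by Gaussian features with matching means and space-time correlations. They support it by experiments, including ones with Fourier features, and note that it can fail in low dimension. To our knowledge, it has been neither proved nor refuted in high dimension.

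More is known in supervised learning. Hu and Lu (2023) prove Gaussian equivalence for random-feature estimators. High-dimensional limits of SGD are established by Ben Arous et al. (2022) and Paquette et al. (2022), and their universality over product laws by Gheissari and Jagannath (2026). The closest rigorous result is that of Collins-Woodfin and Paquette (2024), who treat one-pass least squares with independent samples whose quadratic forms concentrate. That condition comes from random matrix theory (Bai and Zhou, 2008), where Yaskov (2016) studied its necessity. Brellmann et al. (2024) analyze least-squares TD with random features, and Atanasov et al. (2024) analyze ridge regression with correlated samples. Both concern a batch estimator rather than stochastic iterates.

**Contributions.** We refute the hypothesis in the regime for which it was proposed (Theorem 1). We give a necessary and sufficient condition for it (Theorem 2), and verify the condition for nonlinear features of nonlinear dynamical systems (Proposition 3). We then prove equivalence when the parameter is updated after every transition of one trajectory (Theorem 4). The resulting equation shows that a stable stepsize can make TD settle, on average, at zero or at a negative multiple of the true value function (Corollary 5).

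## 2 Assumptions and problem setting

**Data.** A fixed policy generates states $S_t$, features $\phi_t=\phi(S_t)\in\mathbb R^d$ and rewards $r_t$. The discount is $\gamma\in[0,1)$. Put $G_t=(\phi_t,r_t)$. The *Gaussian surrogate* is the jointly Gaussian sequence with the same means and covariances as $(G_t)$, across all pairs of times.

We use homogeneous coordinates in $\mathbb R^{d+1}$:

$$w=(\theta,1),\qquad x_t=(\phi_t,0),\qquad v_t=(\gamma\phi_{t+1}-\phi_t,\;r_t).$$

The TD error at $\theta$ is $v_t^\top w$. A *quadratic loss* is a function $w^\top Hw$ with $H$ deterministic, symmetric and of operator norm $\|H\|\le1$. Up to scaling, this includes the mean squared value error, the mean squared TD error and linear functionals of $\theta$. The initial vector $\theta_0$ is deterministic and has bounded norm.

**Episodic TD.** This is the algorithm of Bordelon et al. (2023). Fix an episode length $T$. Each iteration draws $B$ fresh independent episodes and sets

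$$w_{n+1}=w_n+\frac{\eta_n}{B}\sum_{i=1}^BJ_{n,i}w_n, \tag{2}$$

where the $J_{n,i}$ are independent copies of $J=T^{-1}\sum_{t<T}x_tv_t^\top$. Its learning curve is $L_n=\mathbb E[w_n^\top Hw_n]$. We write $L_n^{\rm G}$ for the curve of the surrogate. With constant stepsizes, noise and drift are comparable when $B\asymp d$.

**Online TD.** Here $(G_t)_{t\in\mathbb Z}$ is stationary, $\eta>0$ is fixed, and

$$w_{t+1}=w_t+\frac\eta d\,\delta_tx_t,\qquad \delta_t=v_t^\top w_t. \tag{3}$$

**Assumptions.** Constants $C,c,C_p$ are positive and independent of $d$. Each result says which assumptions it uses.

**(A1)** For all $t$, $u$ and $p\ge2$, $\|u^\top G_t\|_{L^p}\le C_p|u|$.

**(A2)** There is $\zeta\in(0,1/2]$ such that, for all $t,t'$, all $p\ge2$ and all symmetric $K$,

$$\|\phi_t^\top K\phi_{t'}-\mathbb E\,\phi_t^\top K\phi_{t'}\|_{L^p}\le C_p\,d^{1-\zeta}\|K\|.$$

**(A3)** For $k\ge1$, $\|\mathrm{Cov}(G_0,G_k)\|\le Ce^{-ck}$ and $\beta(k)\le d^Ce^{-ck}$. Here $\beta(k)$ is the expected total variation distance between the law of $(G_t)_{t\ge k}$ and its conditional law given $(G_t)_{t\le0}$.

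A quantity is *negligible* if it is $O(d^{-q})$ for every $q$. An event holds *with overwhelming probability* if its complement has negligible probability.

## 3 From feature correlations to learning curves

We ask when the first two moments of $(G_t)$ determine the learning curve as $d\to\infty$.

**Main challenges.** The noise of a TD update involves fourth moments that couple different times. Gaussian behavior at each single time is therefore not enough. In the online algorithm there is a further difficulty. One update moves $\theta$ by only $O(d^{-1/2})$, but it moves it along a direction correlated with the next features. It thus changes the next TD errors by order one, and the parameter cannot be treated as frozen even for one step.

**Approach.** We propagate the loss backward in time, which reduces each comparison to a one-step estimate in operator norm. For online TD, we show that the feedback from recent updates acts as a deterministic scalar filter. It plays the role of the reaction term in the cavity method (Mézard et al., 1987). After inverting the filter, we condition on an earlier iterate, as in Bhandari et al. (2018) and Srikant and Ying (2019).

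| Work | Covers TD | Dependent updates | Equivalence proved |
|---|---|---|---|
| Bordelon et al. (2023) | ✓ | × | × |
| Collins-Woodfin and Paquette (2024) | × | × | ✓ |
| Gheissari and Jagannath (2026) | × | × | ✓ |
| This work | ✓ | ✓ | ✓ |

**High dimension is not enough.** Consider two stationary chains with zero rewards.

- *Fourier ring.* For odd $d$, the state walks on $\mathbb Z_d$. It stays put with probability $1/2$ and moves to each neighbor with probability $1/4$. The features are $1$, $\sqrt2\cos(2\pi js/d)$ and $\sqrt2\sin(2\pi js/d)$ for $1\le j\le(d-1)/2$.
- *Sticky Gaussian chain.* Fix $a\in(0,1)$. With probability $a$, $\phi_{t+1}=\phi_t$. Otherwise $\phi_{t+1}$ is a fresh $N(0,I_d)$ vector.

In both cases the mean squared value error is $|\theta|^2$.

**Theorem 1 (Failure of Gaussian equivalence).** *Take either chain, $T=2$, any $\gamma\in[0,1)$ and any constant stepsize $\eta\in(0,1]$. There is a nonempty open interval of values $\rho>0$ with the following property. If $d/B\to\rho$, then for all large $d$, all $n$ and all $\theta_0$,*

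$$\mathbb E|\theta_n|^2\ge c(1+c)^n|\theta_0|^2,\qquad \mathbb E|\theta_n^{\rm G}|^2\le C(1-c)^n|\theta_0|^2,$$

*where $\theta_n^{\rm G}$ is the iterate of the surrogate.*

The first example has bounded, orthonormal features. In the second, every $\phi_t$ is exactly Gaussian and the chain mixes in constant time. In both, the inner product of consecutive features reveals whether the state was repeated, and the surrogate replaces this random quantity by its mean. The proof is in Appendix D.

**The exact criterion.** Define

$$\chi_d=\max_{t,t'<T}\ \sup_{K=K^\top,\ \|K\|\le1}\ \frac1d\sqrt{\mathrm{Var}(\phi_t^\top K\phi_{t'})}.$$

**Theorem 2 (Episodic equivalence).** *Assume (A1).*

*(i) Fix $s_*<\infty$. For every quadratic loss, every batch size and all nonnegative stepsizes with $\sum_{j<n}\eta_j\le s_*$ and $(d/B)\sum_{j<n}\eta_j^2\le s_*$,*

$$|L_n-L_n^{\rm G}|\le C(\chi_d+d^{-1/2}).$$

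*(ii) Conversely, take $B=d$, $\eta_0=1$ and $\theta_0=0$. There are a quadratic loss and rewards $r_t=r_t(\phi_0,\dots,\phi_t)\in[-1,1]$ such that*

$$|L_1-L_1^{\rm G}|\ge c\chi_d^3-Cd^{-1/2}.$$

Thus features satisfying (A1) are Gaussian equivalent for all bounded rewards and quadratic losses if and only if $\chi_d\to0$. The rewards in (ii) are functions of the state once the state records the history of the episode. The proof is in Appendix C.

Assumption (A2) gives $\chi_d\le Cd^{-\zeta}$. It holds for a broad family of models.

**Proposition 3 (Nonlinear systems).** *Let $S_{t+1}=F(S_t)+\sigma\xi_{t+1}$ be stationary in $\mathbb R^N$, where $N\le d^C$ and the $\xi_t$ are independent standard Gaussian vectors. Suppose that $\sigma>0$ is fixed and that $F$ is $L$-Lipschitz for a fixed $L<1$. If $G_t$ is a fixed $C$-Lipschitz function of $(S_t,S_{t+1})$ and $|\mathbb EG_t|\le C$, then (A1)–(A3) hold with $\zeta=1/2$.*

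For example, $\phi$ may be the centered output of any network of bounded depth with Lipschitz activations and weight matrices of bounded norm. Its one-dimensional projections need not be close to Gaussian. The proof is in Appendix B.

**The feedback filter.** We turn to online TD. Let $\Sigma_k=\mathrm{Cov}(x_0,x_k)$ and define

$$g_k=\frac{\operatorname{tr}\Sigma_k-\gamma\operatorname{tr}\Sigma_{k+1}}d,\qquad g(z)=\sum_{k\ge1}g_kz^k,\qquad \frac1{1+\eta g(z)}=\sum_{k\ge0}h_kz^k. \tag{4}$$

An update with error $\delta$ changes the TD error $k$ steps later by about $-\eta g_k\delta$. We require this feedback to be stable.

**(A4)** $|1+\eta g(z)|\ge c$ for all complex $|z|\le1$.

Under (A3), this holds for all sufficiently small constant $\eta$. For reversible chains it holds whenever $\eta(1+\gamma)\operatorname{tr}\Sigma_0/d\le2-c$ (Lemma B.2).

**The limit equation.** Define

$$\tilde v_t=\sum_{k\ge0}h_kv_{t-k},\qquad D_\eta=\mathbb E[x_0\tilde v_0^\top],\qquad \Gamma_\eta(M)=\sum_{k\in\mathbb Z}\mathbb E[\tilde v_0^\top M\tilde v_k]\,\Sigma_k.$$

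Let $M_s$ solve the linear equation

$$\dot M=\eta\,(D_\eta M+MD_\eta^\top)+\frac{\eta^2}d\,\Gamma_\eta(M),\qquad M_0=w_0w_0^\top. \tag{5}$$

Every coefficient depends only on the first two moments of $(G_t)$. We call (5) *stable* if any two solutions with $|\theta_0|,|\theta_0'|\le1$ differ by at most $Ce^{-cs}$ in trace norm.

**Theorem 4 (Equivalence along one trajectory).** *Assume (A1)–(A4) and fix $s_*<\infty$. Suppose either that $n\le s_*d$, or that (5) is stable and $n\le d^{s_*}$. For every quadratic loss and every $\varepsilon>0$, with overwhelming probability the iterates (3) satisfy*

$$\max_{t\le n}\big|w_t^\top Hw_t-\operatorname{tr}(HM_{t/d})\big|\le d^{-\zeta+\varepsilon}.$$

*The iterates of the Gaussian surrogate satisfy the same bound, with the same $M$.*

The theorem describes individual runs of the unmodified algorithm. For the systems of Proposition 3 its error is $d^{-1/2+\varepsilon}$. The proof is in Appendix E.

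### 3.1 Consequences: a displaced fixed point

The last column of $M_s$ has the form $(\bar\theta_s,1)$, and (5) gives

$$\dot{\bar\theta}=\eta(b_\eta-A_\eta\bar\theta),\qquad A_\eta=\sum_{k\ge0}h_k\,\mathbb E[\phi_k(\phi_0-\gamma\phi_1)^\top],\qquad b_\eta=\sum_{k\ge0}h_k\,\mathbb E[\phi_kr_0]. \tag{6}$$

The terms with $k=0$ are the $A$ and $b$ of (1). The other terms need not vanish as $d\to\infty$, even though the stepsize $\eta/d$ does.

Consider the stationary system

$$\phi_{t+1}=a\phi_t+\sqrt{1-a^2}\,\xi_{t+1},\qquad r_t=u_*^\top\phi_{t+1},$$

with $a\in(0,1)$ and $|u_*|=1$. Put $\kappa=1-\gamma a$. The value function is exactly linear, with parameter $\theta^\star=au_*/\kappa$.

**Corollary 5 (Shrinkage and sign reversal).** *Put $p=a(1-\eta\kappa)$. Suppose that $|p|<1$ and*

$$\eta\big[(1+\gamma^2)(1+ap)-2\gamma(a+p)\big]<2\kappa(1+\eta\gamma a)(1-p^2). \tag{7}$$

*Then (5) is stable. For every unit vector $u$ and every $\varepsilon>0$, with overwhelming probability,*

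$$\Big|u^\top\theta_t-\frac{1-\eta\kappa}{1+\eta\gamma a}\,u^\top\theta^\star\Big|\le d^{-1/2+\varepsilon}\qquad\text{for all }\ d\log^2d\le t\le d^{s_*}.$$

*For every $\gamma$ and $a$, both conditions hold in a neighborhood of $\eta=1/\kappa$.*

At $\eta=1/\kappa$ the iterates stay bounded, but their overlap with $\theta^\star$ tends to zero. For slightly larger $\eta$ the overlap is negative.

**Remark 6 (Concentration across times is needed online too).** The sticky Gaussian chain has the same feature covariances as the system above. Take $\gamma=0$, $\eta=1$, zero rewards and $|\theta_0|=1$. The chain satisfies (A1), (A3), (A4), and (A2) for $t=t'$. Yet $|\theta_{\lfloor sd\rfloor}|^2\to e^{-(1-a)s}$ in probability, whereas the limit for the surrogate is $e^{-(1-a^2)s}$.

Appendix F proves the corollary and the remark.

## 4 Scope and conclusion

Gaussian equivalence for TD is governed by the concentration of bilinear forms between features at equal and at different times. Large dimension, Gaussian marginals and fast mixing together do not imply it. Under (A1)–(A4), second moments determine the learning curve even along a single trajectory, provided the feedback filter (4) is included.

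**Limitations and extensions.** The original hypothesis is informal, and we have read it as asymptotic equality of learning curves. The necessity statement ranges over rewards and losses, so a particular task may satisfy equivalence even when $\chi_d\not\to0$. For online TD we prove sufficiency and show by example that (A2) cannot be dropped, but we give no general converse. Assumption (A1) excludes features whose mean or leading covariance eigenvalue grows with $d$.

## Impact Statement

This work is mathematical and uses no data. It indicates when Gaussian models can be relied on to choose stepsizes and batch sizes for TD.

## A Notation and appendix roadmap

| Symbol | Meaning |
|---|---|
| $e$ | last coordinate vector of $\mathbb R^{d+1}$, so $e^\top w=1$ and $e^\top x_t=0$ |
| $\Sigma_k$ | $\mathrm{Cov}(x_0,x_k)$ |
| $\tau_k(K)$ | $\operatorname{tr}(K\Sigma_k)/d$ |
| $g_k,\ h_k$ | feedback coefficients and inverse filter |
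| $\tilde v_t$ | filtered TD-error vector |

Constants may change from line to line. They depend only on the constants in the assumptions and on the fixed parameters of the statement being proved.

Appendix B collects preliminary bounds and proves Proposition 3. Appendix C proves Theorem 2, and Appendix D uses its one-step formula to prove Theorem 1. Appendix E proves Theorem 4. Appendix F treats the examples of Section 3.1.

## B Preliminaries

Applying (A1) to each coordinate and using Minkowski's inequality gives $\||\phi_t|^2\|_{L^p}\le C_{2p}^2d$.

We use the Maurey–Pisier inequality (Pisier, 1986). For a locally Lipschitz function $f$ of a standard Gaussian vector and $p\ge2$,

$$\|f-\mathbb Ef\|_{L^p}\le C\sqrt p\,\big\||\nabla f|\big\|_{L^p}. \tag{8}$$

**Lemma B.1.** *Suppose that each pair $(G_t,G_{t'})$ is a $C$-Lipschitz function of a standard Gaussian vector, and that $|\mathbb EG_t|\le C$. Then (A1) and (A2) hold with $\zeta=1/2$. This applies to every jointly Gaussian sequence with $\|\mathbb EG_tG_t^\top\|\le C$.*

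*Proof.* Apply (8) to $u^\top G_t$ to get (A1). The gradient of $\phi_t^\top K\phi_{t'}$ has norm at most $C\|K\|(|\phi_t|+|\phi_{t'}|)$, whose $L^p$ norm is at most $C_p\sqrt d\,\|K\|$. This gives (A2). A Gaussian pair with bounded covariance is an affine image of a standard Gaussian vector with bounded Lipschitz constant. ∎

**Proof of Proposition 3.** Changing the noise changes $S_t$ by at most $\sigma\sum_{j\ge0}L^j|\Delta\xi_{t-j}|$. Hence $S_t$ is a $\sigma(1-L^2)^{-1/2}$-Lipschitz function of the noise sequence. Chains started from $0$ at a finite past time converge to the stationary chain in every $L^p$ as that time recedes. Applying (8) to them and passing to the limit, the proof of Lemma B.1 gives (A1) and (A2).

Let $k\ge2$. Driving two chains with the same noise shows that $\mathbb E[u^\top G_k\mid S_1]$ is $CL^{k-1}|u|$-Lipschitz in $S_1$. By (8), its standard deviation is at most $CL^{k-1}|u|$. The Markov property and Cauchy–Schwarz give the covariance bound in (A3).

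For $\beta(k)$, start a second chain at an independent copy $S_1'$ of $S_1$. Use the same noise up to time $k-1$, then couple the next Gaussian step maximally. This yields

$$\beta(k)\le L^{k-1}\,\mathbb E|S_1-S_1'|/\sigma\le C\sqrt N\,L^{k-1}.$$

The case $k=1$ is absorbed in the constants. ∎

**Lemma B.2.** *Under (A1), (A3) and (A4), $|h_k|\le Ce^{-ck}$. If (A3) holds and the state chain is reversible, then $\eta(1+\gamma)\operatorname{tr}\Sigma_0/d\le2-c$ implies (A4).*

*Proof.* By (A3), $|g_k|\le Ce^{-ck}$. So $g$ is analytic, with bounded derivative, on a disc of radius $1+c'$. After decreasing $c'$, (A4) bounds $1/(1+\eta g)$ on that disc. Cauchy's estimate proves the first claim.

For a reversible chain, the spectral theorem gives $\operatorname{tr}\Sigma_k/d=\int\lambda^k\,d\mu(\lambda)$, where $\mu$ is a positive measure on $[-1,1]$ of mass $\operatorname{tr}\Sigma_0/d$. For $|z|<1$,

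$$g(z)=\int(1-\gamma\lambda)\frac{\lambda z}{1-\lambda z}\,d\mu(\lambda).$$

Since $\operatorname{Re}\frac{y}{1-y}\ge-\frac12$ for $|y|<1$, we get $\operatorname{Re}(1+\eta g)\ge c/2$. Continuity extends this to $|z|=1$. ∎

## C Proof of the episodic criterion

Put $D=\mathbb EJ$. By independence of the episodes,

$$\mathbb E[w_{n+1}^\top Kw_{n+1}\mid w_n]=w_n^\top(\mathcal T_nK)w_n$$

for symmetric $K$, where

$$\mathcal T_nK=(I+\eta_nD)^\top K(I+\eta_nD)+\frac{\eta_n^2}B\big(\mathbb E[J^\top KJ]-D^\top KD\big). \tag{9}$$

Define the factorized operator

$$\mathcal T_n^\circ K=(I+\eta_nD)^\top K(I+\eta_nD)+\frac{\eta_n^2}{BT^2}\sum_{t,t'<T}\mathbb E[x_t^\top Kx_{t'}]\;\mathbb E[v_tv_{t'}^\top]. \tag{10}$$

Up to normalization, this is the dual form of the recursion predicted by Bordelon et al. (2023). It is the same for the data and for the surrogate.

**Proof of Theorem 2(i).** For every $w$,

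$$w^\top(\mathcal T_nK-\mathcal T_n^\circ K)w=\frac{\eta_n^2}B\Big[\frac1{T^2}\sum_{t,t'}\mathrm{Cov}\big(x_t^\top Kx_{t'},\,(v_t^\top w)(v_{t'}^\top w)\big)-w^\top D^\top KDw\Big]. \tag{11}$$

By (A1), $\|D\|\le C$ and $\|v_t^\top w\|_{L^4}\le C|w|$. Cauchy–Schwarz therefore gives

$$\|\mathcal T_nK-\mathcal T_n^\circ K\|\le C\,\frac{\eta_n^2d}B\,(\chi_d+d^{-1})\|K\|. \tag{12}$$

Also $\chi_d\le C$ and $|\mathbb Ex_t^\top Kx_{t'}|\le Cd\|K\|$. So both operators have norm at most $1+C(\eta_n+\eta_n^2+\eta_n^2d/B)$, and all their products over the given horizon are bounded.

Now $L_n=w_0^\top(\mathcal T_0\cdots\mathcal T_{n-1}H)w_0$. Replacing one factor at a time and summing (12),

$$\big|L_n-w_0^\top(\mathcal T_0^\circ\cdots\mathcal T_{n-1}^\circ H)w_0\big|\le C(\chi_d+d^{-1}).$$

The same bound applies to the surrogate, for which $\chi_d\le Cd^{-1/2}$ by Lemma B.1. The triangle inequality finishes the proof. ∎

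**Proof of Theorem 2(ii).** Choose $t\le t'$ and $K$ attaining $\chi_d$. Put

$$X=\frac{\phi_t^\top K\phi_{t'}-\mathbb E\,\phi_t^\top K\phi_{t'}}d,$$

and let $H$ be $K$ padded with zeros. We may assume $\chi_d>0$. Since $\|X\|_{L^4}\le C$, Hölder's inequality gives

$$\mathbb E|X|\ge\|X\|_{L^2}^3/\|X\|_{L^4}^2\ge c\chi_d^3.$$

Here $w_0=e$, so $v_j^\top w_0=r_j$. Set all rewards to zero except the following.

- If $t=t'$, take $r_t=\mathbf 1\{X>0\}$. The sum of covariances in (11) is $\frac d2\,\mathbb E|X|$.
- If $t<t'$, take $r_t=1$ and $r_{t'}=\operatorname{sign}X\in\{-1,1\}$. The diagonal covariances vanish because $r_t^2=r_{t'}^2=1$. The sum is $2d\,\mathbb E|X|$.

In both cases $L_1-e^\top(\mathcal T_0^\circ H)e\ge c\chi_d^3-C/d$. For the surrogate, this difference is $O(d^{-1/2})$ by (12). ∎

## D Proof of the counterexamples

Rewards vanish, so we work with $\theta$ alone and drop the index of $\mathcal T_n$. Formula (9) is exact for both chains. Both surrogates have $\mathbb E\phi_t\phi_t^\top=I$. By Lemma B.1 and (12), their operators equal $\mathcal T^\circ+O(d^{-1/2})$.

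For $\lambda,\lambda'\in[0,1]$, put

$$f(\lambda)=(1-\eta(1-\gamma\lambda))^2,\qquad q(\lambda)=1+\gamma^2-2\gamma\lambda,$$

$$N^{\rm G}(\lambda,\lambda')=\tfrac12\big[q(\lambda)+(1-\gamma\lambda)(\lambda-\gamma)\lambda'\big].$$

Then $\max f<1$. Also $N^{\rm G}>0$ on $[0,1]^2$. This is clear for $\lambda\ge\gamma$. For $\lambda<\gamma$, it follows from

$$q(\lambda)=1-\gamma\lambda+\gamma(\gamma-\lambda)>(1-\gamma\lambda)(\gamma-\lambda).$$

### D.1 The Fourier ring

**Step 1: diagonalization.** We have $\phi(s)^\top\phi(s')=d\,\mathbf 1\{s=s'\}$. After an orthogonal change of basis, $\phi(s)$ is $\sqrt d$ times the $s$-th coordinate vector. Then $D=-(I-\gamma P)$, where $P$ is the transition matrix.

The vector $\psi_\omega=(e^{i\omega s}/\sqrt d)_s$, for $\omega\in2\pi\mathbb Z_d/d$, is an eigenvector of $P$ with eigenvalue $\lambda(\omega)=(1+\cos\omega)/2$. Take $K=k(P)$ with $k$ continuous. By translation invariance, $\mathcal TK$ and $\mathcal T^\circ K$ are circulant, hence diagonal in this basis.

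**Step 2: the two noise kernels.** Let $X_1,X_2$ be the increments of the walk. At $\theta=\psi_\omega$, the two TD errors satisfy

$$\mathbb E|\delta_0|^2=\mathbb E|\delta_1|^2=q(\lambda),\qquad \overline{\delta_0}\,\delta_1=(\gamma-e^{i\omega X_1})(\gamma e^{i\omega X_2}-1),$$

where $\lambda=\lambda(\omega)$. The coefficient of $J\psi_\omega$ on $\psi_{\omega'}$ is $\frac12(\delta_0e^{-i\omega'S_0}+\delta_1e^{-i\omega'S_1})$. With $\lambda'=\lambda(\omega')$, its mean squared modulus is

$$\tfrac12\big[q(\lambda)+(1-\gamma\lambda)\big(\lambda(\omega-\omega')-\gamma\lambda'\big)\big].$$

Averaging over $\pm\omega'$ turns $\lambda(\omega-\omega')$ into $\lambda\lambda'+(1-\lambda)(1-\lambda')$. So the eigenvalue of $\mathbb E[J^\top KJ]$ at $\omega$ is $\sum_{\omega'}N(\lambda,\lambda')k(\lambda')$, where

$$N(\lambda,\lambda')=N^{\rm G}(\lambda,\lambda')+\tfrac12(1-\gamma\lambda)(1-\lambda)(1-\lambda'). \tag{13}$$

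For the factorized operator (10), use

$$\mathbb E\phi_0^\top K\phi_0=\operatorname{tr}K,\qquad \mathbb E\phi_0^\top K\phi_1=\operatorname{tr}(KP),\qquad \mathbb E\,\overline{\delta_0}\delta_1=(1-\gamma\lambda)(\lambda-\gamma).$$

These give the same sum with $N^{\rm G}$ in place of $N$.

Let $\nu$ be the law of $\lambda(\omega)$ for $\omega$ uniform on the circle. By convergence of Riemann sums, the eigenvalues of $\mathcal TK$ are

$$f(\lambda)k(\lambda)+\eta^2\rho\int N(\lambda,\lambda')k(\lambda')\,d\nu(\lambda')+o(1), \tag{14}$$

uniformly in $\lambda$. The same holds for $\mathcal T^\circ K$ with $N^{\rm G}$.

**Step 3: the thresholds.** Both kernels are affine in $\lambda'$. Write

$$N(\lambda,\lambda')=n_0(\lambda)b_0(\lambda')+n_1(\lambda)b_1(\lambda'),$$

where $b_0(\lambda')=1-\lambda'$, $b_1(\lambda')=\lambda'$ and $n_i=N(\cdot,i)>0$. Define the positive $2\times2$ matrix

$$R_{ij}=\int\frac{n_ib_j}{1-f}\,d\nu.$$

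Let $\varrho$ be its Perron root and $y$ a positive left Perron vector. Choose $k=(y_0n_0+y_1n_1)/(1-f)$, which is continuous and strictly positive. Then $\int b_jk\,d\nu=\varrho y_j$, so (14) equals

$$k(\lambda)\big[1+(\eta^2\rho\varrho-1)(1-f(\lambda))\big]+o(1).$$

If $\eta^2\rho\varrho>1$, it follows that $\mathcal TK\succeq(1+c)K$ for large $d$. Since $cI\preceq K\preceq CI$, iterating gives exponential growth of $\mathbb E|\theta_n|^2$.

The same construction with $N^{\rm G}$ gives a root $\varrho^{\rm G}$, and exponential decay for the surrogate if $\eta^2\rho\varrho^{\rm G}<1$. By (13), row $0$ of $R$ is strictly larger than row $0$ of $R^{\rm G}$, and row $1$ is the same. Hence $\varrho>\varrho^{\rm G}$, and every

$$\rho\in\Big(\frac1{\eta^2\varrho},\ \frac1{\eta^2\varrho^{\rm G}}\Big)$$

has the stated property. ∎

### D.2 The sticky Gaussian chain

Here $D=-(1-\gamma a)I$. By rotation invariance, $\mathcal TI$ is a multiple of $I$. Fix a unit vector $\theta$. Then $\mathbb E\delta_t^2=q(a)$ and $\mathbb E\delta_0\delta_1=(1-\gamma a)(a-\gamma)$. By (10), each step of the surrogate multiplies the mean squared error by

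$$f(a)+\eta^2\rho N^{\rm G}(a,a)+o(1).$$

For the true chain, $|\phi_t|^2/d-1$ and $\phi_0^\top\phi_1/d-\mathbf 1\{\phi_1=\phi_0\}$ tend to zero in $L^2$. On the event $\phi_1=\phi_0$, we have

$$\delta_0=-(1-\gamma)\theta^\top\phi_0,\qquad \mathbb E[\delta_1\mid\phi_0,\phi_1]=-(1-\gamma a)\theta^\top\phi_0.$$

Thus $\mathbb E[\delta_0\delta_1\,\phi_0^\top\phi_1/d]\to a(1-\gamma)(1-\gamma a)$. The true multiplier is

$$f(a)+\eta^2\rho\Big[N^{\rm G}(a,a)+\tfrac12a(1-a)(1-\gamma a)\Big]+o(1).$$

Both limits are affine in $\rho$, with the same intercept $f(a)<1$ and different positive slopes. On a nonempty open interval of $\rho$, the true multiplier exceeds one and the Gaussian multiplier is below one. This completes the proof of Theorem 1. ∎

## E Proof of single-trajectory equivalence

It suffices to take $0<\varepsilon<\zeta$ and prove the bound with $4\varepsilon$ in place of $\varepsilon$. Put $\Lambda=d^\varepsilon$ and $m=\lceil\log^2d\rceil$. Then $\beta(m)$ is negligible, as are the tails beyond $m$ of $\sum|g_k|$, $\sum|h_k|$ and $\sum\|\Sigma_k\|$.

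For $t<0$, set $w_t=w_0$ and $\delta_t=0$. Let $\mathcal F_t=\sigma(G_j:j\le t)$, so that $w_t$ is $\mathcal F_t$-measurable.

**Step 1: backward test matrices.** The adjoint of the right side of (5), acting on symmetric matrices, is

$$\mathcal LK=\eta(KD_\eta+D_\eta^\top K)+\eta^2\sum_{k\in\mathbb Z}\tau_k(K)\,\mathbb E[\tilde v_0\tilde v_k^\top].$$

We have $\tau_k(K)=\tau_{-k}(K)$ and $|\tau_k(K)|\le Ce^{-c|k|}\|K\|$. With (A1) and Lemma B.2, this gives $\|\mathcal LK\|\le C\|K\|$. Since $e^\top x_t=0$, also $\mathcal L(ee^\top)=0$.

For a target time $j\le n$ and $0\le t\le j$, put

$$\widehat K_t=\exp\big((j-t)\mathcal L/d\big)H.$$

Then $\widehat K_j=H$ and $w_0^\top\widehat K_0w_0=\operatorname{tr}(HM_{j/d})$. Let $K_t$ be $\widehat K_t$ with its last diagonal entry set to zero. We claim that

$$\max_{t\le j}\|K_t\|\le C,\qquad \sum_{t\le j}\|K_t\|\le Cd. \tag{15}$$

If $n\le s_*d$, this follows from the bound on $\mathcal L$. In the stable case, compare the initial conditions $\theta$ and $0$. For all $|\theta|\le1$,

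$$|w^\top K_tw|=|w^\top\widehat K_tw-e^\top\widehat K_te|\le Ce^{-c(j-t)/d}.$$

Using $\theta$ and $-\theta$ separates the quadratic and linear parts. Hence $\|K_t\|\le Ce^{-c(j-t)/d}$, which gives (15).

Because $\mathcal L(ee^\top)=0$,

$$\widehat K_t-\widehat K_{t+1}=d^{-1}\mathcal LK_{t+1}+O(d^{-2}\|K_{t+1}\|). \tag{16}$$

Summing (16) for $H=I$ shows that $\operatorname{tr}M_{j/d}\le C$ for all $j\le n$. Fix a constant $R$ with $R^2\ge1+\max_{j\le n}\operatorname{tr}M_{j/d}$. Let $t_R$ be the first time at which $|w_t|>R$.

**Step 2: a good event.** Let $\mathcal K$ consist of $I$ and of all the matrices $K_t$, for all target times and for both losses $H$ and $I$. This family is deterministic and has polynomial size.

With overwhelming probability, the following hold for all $0\le t\le n$ and $K\in\mathcal K$:

$$\big|d^{-1}x_t^\top Kx_{t-k}-\tau_k(K)\big|\le\Lambda d^{-\zeta}\|K\|\qquad(0\le k\le3m+1), \tag{17}$$

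$$|v_t^\top w_\ell|\le\Lambda|w_\ell|,\qquad |x_t^\top Kw_\ell|\le\Lambda\|K\|\,|w_\ell|\qquad(m\le t-\ell\le3m). \tag{18}$$

For (17), use (A2) and Markov's inequality with arbitrarily large $p$. The feature mean contributes only $O(\|K\|/d)$, by (A1). For (18), the joint law of $w_\ell$ and $(G_t,G_{t+1})$ is within $\beta(m)$ of the product law, under which (A1) applies conditionally on $w_\ell$. A union bound completes the argument.

Taking $K=I$ in (17) gives, for $t<n$,

$$|x_t|^2\le Cd,\qquad \big|d^{-1}v_t^\top x_{t-k}+g_k\big|\le2\Lambda d^{-\zeta}\qquad(1\le k\le3m). \tag{19}$$

Steps 3 and 4 take place on this event, at times $0\le t<\min(n,t_R)$.

**Step 3: inverting the feedback.** Expanding the last $m$ updates,

$$\delta_t=v_t^\top w_{t-m}+\frac\eta d\sum_{k=1}^m(v_t^\top x_{t-k})\,\delta_{t-k}.$$

By (19),

$$\delta_t+\eta\sum_{k\ge1}g_k\delta_{t-k}=v_t^\top w_{t-m}+\epsilon_t,\qquad |\epsilon_t|\le Cm\Lambda d^{-\zeta}\max_{i<t}|\delta_i|.$$

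Convolving with $h$ gives

$$\delta_t=\sum_{k=0}^th_k\big(v_{t-k}^\top w_{t-k-m}+\epsilon_{t-k}\big). \tag{20}$$

By (18), $\max_t|\delta_t|\le C\Lambda+Cm\Lambda d^{-\zeta}\max_t|\delta_t|$. Since $m\Lambda d^{-\zeta}\to0$,

$$|\delta_t|\le C\Lambda,\qquad |\epsilon_t|\le Cm\Lambda^2d^{-\zeta}. \tag{21}$$

Now let $t\ge3m$ and put $\ell=t-3m$. For $t-2m\le i\le t$,

$$v_i^\top(w_{i-m}-w_\ell)=\frac\eta d\sum_{k=m+1}^{i-\ell}(v_i^\top x_{i-k})\,\delta_{i-k}=O(m\Lambda^2d^{-\zeta}).$$

This uses (19), (21) and the fact that $g_k$ is negligible for $k>m$. Define the truncated filter $y_i=\sum_{k=0}^mh_kv_{i-k}$. Then (20) yields

$$\delta_i=y_i^\top w_\ell+O(m\Lambda^2d^{-\zeta})\qquad(t-m\le i\le t). \tag{22}$$

**Step 4: one step of a quadratic form.** Let $K\in\mathcal K$ and $\ell=t-3m$. Expanding $w_t$ around $w_\ell$ gives the exact identity

$$\begin{aligned}
d\,(w_{t+1}^\top Kw_{t+1}-w_t^\top Kw_t)={}&2\eta\,\delta_t\,x_t^\top Kw_\ell+\eta^2\delta_t^2\,\frac{x_t^\top Kx_t}d\\
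&+2\eta^2\sum_{k=1}^{3m}\delta_t\delta_{t-k}\,\frac{x_t^\top Kx_{t-k}}d.
\end{aligned} \tag{23}$$

By (17), (18) and (21), this is $O(\Lambda^2\|K\|)$, including when $t<3m$.

For $t\ge3m$, substitute (17), discard the negligible terms $\tau_k(K)$ with $k>m$, and substitute (22). The right side of (23) becomes

$$\Phi_t(K,w_\ell)+O(m\Lambda^3d^{-\zeta}\|K\|), \tag{24}$$

where

$$\Phi_t(K,w)=2\eta(y_t^\top w)(x_t^\top Kw)+\eta^2\tau_0(K)(y_t^\top w)^2+2\eta^2\sum_{k=1}^m\tau_k(K)(y_t^\top w)(y_{t-k}^\top w).$$

For deterministic $w$ with $|w|\le R$, this variable depends only on $G_{\ell+m},\dots,G_{t+1}$. By (A1), its $L^p$ norm is at most $C_p\|K\|$. By stationarity, its mean $\bar\Phi(K,w)$ differs from $w^\top(\mathcal LK)w$ by a negligible multiple of $\|K\|$.

By (19) and (21), $|w_t-w_\ell|\le Cm\Lambda d^{-1/2}$. Therefore

$$\bar\Phi(K,w_\ell)=w_t^\top(\mathcal LK)w_t+O(m\Lambda d^{-1/2}\|K\|). \tag{25}$$

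**Step 5: fluctuations.** In this step we do not condition on the good event. Fix a target time $j$. For $3m\le t<j$ and $\ell=t-3m$, let $Z_t$ be

$$\big[\Phi_t(K_{t+1},w_\ell)-\bar\Phi(K_{t+1},w_\ell)\big]\,\mathbf 1\{|w_\ell|\le R\},$$

clipped at $\pm C_1\Lambda^2\|K_{t+1}\|$. For a large enough constant $C_1$, (18) shows that clipping has no effect on the good event.

For deterministic $w$, the $L^p$ bounds show that clipping changes the mean by a negligible multiple of $\|K_{t+1}\|$. By Markov's inequality, with overwhelming probability the conditional law of $(G_i)_{i\ge\ell+m}$ given $\mathcal F_\ell$ is within $1/d$ of its unconditional law. Hence, with overwhelming probability,

$$\sum_t\big|\mathbb E[Z_t\mid\mathcal F_{t-3m}]\big|\le\frac{C\Lambda^2}d\sum_t\|K_{t+1}\|\le C\Lambda^2.$$

The variable $Z_t$ is $\mathcal F_{t+1}$-measurable. Along each residue class of $t$ modulo $3m+1$, the variables $Z_t-\mathbb E[Z_t\mid\mathcal F_{t-3m}]$ are therefore martingale differences. By (15), the squares of their bounds sum to at most $C\Lambda^4d$. Azuma's inequality bounds the sum over one class by $\Lambda^3\sqrt d$, except with probability $2e^{-c\Lambda^2}$.

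Thus, with overwhelming probability, for every target time and both losses,

$$\Big|\sum_{3m\le t<j}Z_t\Big|\le Cm\Lambda^3\sqrt d. \tag{26}$$

**Step 6: summation and removal of the stopping time.** Let $j\le\min(n,t_R)$. The last coordinate of $w_t$ is constant, so

$$w_j^\top Hw_j-\operatorname{tr}(HM_{j/d})=\sum_{t<j}\Big[w_{t+1}^\top K_{t+1}w_{t+1}-w_t^\top K_{t+1}w_t-w_t^\top(\widehat K_t-\widehat K_{t+1})w_t\Big].$$

The terms with $t<3m$ contribute $O(m\Lambda^2/d)$. By (16), (24) and (25), each remaining term equals

$$Z_t/d+O(m\Lambda^3d^{-1-\zeta}\|K_{t+1}\|).$$

Using (15), (26) and $\zeta\le1/2$, we obtain for large $d$

$$\big|w_j^\top Hw_j-\operatorname{tr}(HM_{j/d})\big|\le Cm\Lambda^3d^{-\zeta}\le d^{-\zeta+4\varepsilon}.$$

If $t_R\le n$, this bound with $H=I$ and $j=t_R$ gives $|w_{t_R}|<R$, a contradiction. So $t_R>n$, and the theorem holds for the original data.

**Step 7: the Gaussian surrogate.** The surrogate satisfies (A1) and (A2) by Lemma B.1. It need not inherit the bound on $\beta$, so we first perturb it.

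Put $\Xi_k=\mathrm{Cov}(G_0,G_k)$ and $\iota=\sum_{|k|\ge m}\|\Xi_k\|$, which is negligible. The matrix function

$$\iota I-\sum_{|k|\ge m}\Xi_ke^{-ik\omega}$$

is Hermitian and positive semidefinite, with norm at most $2\iota$. Add to the surrogate an independent centered stationary Gaussian sequence with this spectral density. Call the sum $G'$.

The covariances of $G'$ vanish at lags $|k|\ge m$, so its mixing coefficient at lag $m$ is zero. They differ negligibly from the $\Xi_k$, and $G'$ satisfies (A1) and (A2). Steps 2–6 use mixing only at lag $m$, and they allow negligible errors in the second moments. They therefore apply to the iterates $w_t'$ driven by $G'$, with the original $h$, $\mathcal L$ and $M$.

It remains to remove the perturbation. Let $\Pi_{t,i}$ be the product of the update matrices $I+(\eta/d)x_k'v_k'^\top$ for $i\le k<t$. Apply the norm bound of Step 6 at every starting time, with initial parameter equal to zero or to a coordinate vector. A union bound gives $\|\Pi_{t,i}\|\le C\sqrt d$ for all $0\le i\le t\le n$, with overwhelming probability.

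Let $\Delta_i$ be the update matrix of the surrogate minus that of $G'$. For every $q$, we have $\max_{i<n}\|\Delta_i\|\le d^{-q}$ with overwhelming probability. The identity

$$w_t^{\rm G}-w_t'=\sum_{i<t}\Pi_{t,i+1}\Delta_iw_i^{\rm G}$$

then gives

$$\max_{t\le n}|w_t^{\rm G}-w_t'|\le Cn\,d^{1/2-q}\Big(R+\max_{t\le n}|w_t^{\rm G}-w_t'|\Big).$$

Since $n$ is polynomial in $d$, a large enough $q$ makes the left side at most $1/d$. This proves the claim for the surrogate. ∎

## F The autoregressive example

**Proof of Corollary 5.** Proposition 3 gives (A1)–(A3) with $\zeta=1/2$. Since $\mathbb E\phi_0\phi_k^\top=a^{|k|}I$, we have $g_k=\kappa a^k$ and

$$\frac1{1+\eta g(z)}=\frac{1-az}{1-pz}.$$

So $|p|<1$ implies (A4), and $h_k=(p-a)p^{k-1}$ for $k\ge1$. In particular, $\sum_{k\ge1}h_ka^{k-1}=(p-a)/(1-ap)$.

By (6), $A_\eta$ is a positive multiple of the identity, which we identify with a scalar:

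$$A_\eta=\kappa+\frac{(a-\gamma)(p-a)}{1-ap}=\frac{\kappa(1+\eta\gamma a)(1-a^2)}{1-ap},$$

$$b_\eta=\Big(a+\frac{p-a}{1-ap}\Big)u_*=\frac{p(1-a^2)}{1-ap}\,u_*.$$

Hence $\bar\theta_s$ converges exponentially fast to

$$\frac{b_\eta}{A_\eta}=\frac{1-\eta\kappa}{1+\eta\gamma a}\,\theta^\star.$$

Next we check stability. Write $z=e^{i\omega}$. Each feature coordinate has spectral density $(1-a^2)/|1-az|^2$. Each of the first $d$ coordinates of $\tilde v_t$ has spectral density $(1-a^2)|1-\gamma z|^2/|1-pz|^2$, and different coordinates are independent. By Parseval's identity, an upper-left $d\times d$ block $X$ of $M$ contributes $Q_\eta(\operatorname{tr}X)I$ to $\Gamma_\eta(M)$, where

$$Q_\eta=\int_0^{2\pi}\frac{(1-a^2)^2|1-\gamma z|^2}{|1-az|^2|1-pz|^2}\,\frac{d\omega}{2\pi}=\frac{(1-a^2)\big[(1+\gamma^2)(1+ap)-2\gamma(a+p)\big]}{(1-ap)(1-p^2)}.$$

Let $X_s$ now be the upper-left block of the difference of two solutions. It satisfies

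$$\dot X=-2\eta A_\eta X+\eta^2Q_\eta(\operatorname{tr}X)\,I/d+E_s.$$

The trace norm of $E_s$ is at most $C|\bar\theta_s-\bar\theta_s'|$, which decays exponentially. Condition (7) says exactly that $\eta Q_\eta<2A_\eta$. Taking traces shows that $\operatorname{tr}X_s$ decays exponentially. Variation of constants then gives the same for the trace norm of $X_s$. So (5) is stable.

Apply Theorem 4 to the loss $u^\top\theta$. For $t\ge d\log^2d$, the distance from $\bar\theta_{t/d}$ to its limit is negligible, which proves the displayed bound.

Finally, at $\eta=1/\kappa$ we have $p=0$, and the right side of (7) exceeds the left by $(1-\gamma^2)/\kappa>0$. By continuity, both conditions hold nearby. ∎

**Proof of Remark 6.** With $\gamma=0$ and $\eta=1$, we have $p=0$ and $A_\eta=Q_\eta=1-a^2$. Rewards vanish, so the trace of the upper-left block of $M_s$ is $e^{-(1-a^2)s}$. Theorem 4, applied to the autoregressive system, gives the limit for the surrogate.

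For the sticky chain, a run of $k\ge1$ copies of a fresh feature $\phi$ multiplies $|\theta|^2$ by

$$1-\big[1-(1-|\phi|^2/d)^{2k}\big]U.$$

Here $U$ is the squared cosine between $\phi$ and the parameter at the start of the run. By rotation invariance, the successive variables $U$ are i.i.d., with mean $1/d$ and second moment at most $3/d^2$.

With probability tending to one, the bracket is $1-o(1)$ uniformly over the first $sd$ steps, and these steps contain $(1-a+o(1))sd$ runs. Taking logarithms and applying the law of large numbers gives $\log|\theta_{\lfloor sd\rfloor}|^2\to-(1-a)s$ in probability. ∎
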